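\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\FDR}{FDR}
\DeclareMathOperator{\FDP}{FDP}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of False Discovery Rate Control\\
for Tests That Are Valid on Average}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The main result of \citet{armstrong} is that the Benjamini--Hochberg procedure
asymptotically controls the false discovery rate (FDR) when weakly dependent
tests have the correct level only on average. We derive it from the formula for
the area of a triangle and dominated convergence, with no Glivenko--Cantelli
argument. One hypothesis of the printed theorem is misstated and must be
corrected. We show that the corrected theorem covers every pair of limiting
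rejection curves for which the printed one is true. Under a variance bound, the
same proof allows the number of rejections to diverge arbitrarily slowly. We
also give self-contained proofs of the accompanying finite sample FDR
guarantees.
\end{abstract}

\section{Introduction}

Let $p_1,\ldots,p_m$ be $p$-values for $m$ hypotheses, of which those indexed by
$\mathcal{H}_0$ are true. The usual requirement on them is
\begin{align}\label{eq:classical}
  P(p_i\le t)\le t\qquad (i\in\mathcal{H}_0,\ 0\le t\le 1).
\end{align}
Motivated by confidence intervals with average coverage, \citet{armstrong}
replaced this with
\begin{align}\label{eq:average}
  \sum_{i\in\mathcal{H}_0}P(p_i\le t)\le mt\qquad (0\le t\le 1).
\end{align}
Variables satisfying (\ref{eq:average}) are now often called compound
$p$-values. Armstrong's leading result, his Theorem 4.2, is that the procedure
of \citet[][BH]{bh} retains asymptotic FDR control in this setting under weak
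dependence. He also shows that the procedures of \citet{by} and \citet{br}
retain FDR control for fixed $m$ under any dependence.\footnote{References to
Armstrong's results follow the version dated June 12, 2026.}

This note simplifies the proof of the asymptotic theorem. The difficulty is that
the assumptions concern fixed cutoffs, while the BH cutoff is random and need
not converge. Armstrong's proof, the simplest we know of, is in the tradition of
\citet{sts} and \citet{gw}, and has three stages. A grid argument, with limits
taken first in $m$ and then in the mesh, makes the bound on the number of false
rejections uniform in the cutoff. A lower bound on the total number of
rejections turns this into a uniform bound on a ratio. That bound is then
applied at the BH cutoff. We replace the first two stages with one deterministic
inequality. If the false discovery proportion is too large at some cutoff, then
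a triangle fits between the diagonal and the graph of the normalized count of
false rejections. Areas, unlike suprema, can be interchanged with expectations,
so the assumption at fixed cutoffs applies directly.

The triangle itself is familiar. It underlies the bound on Kolmogorov distance
by the square root of Wasserstein distance \citep[see][Proposition 1.2]{ross}.
What we add is its application to the false discovery proportion, with a weight
that absorbs the random denominator. We have not seen this in the FDR
literature.

Later work on (\ref{eq:average}) has mostly gone in other directions.
\citet{is} obtain asymptotic guarantees for BH in an empirical Bayes problem.
\citet{bs} show that, under independence, BH at level $q$ has FDR at most
$1.93q$, and that its FDR can be as large as $7q/6$. \citet{iwr} reprove the
guarantee for the Benjamini--Yekutieli procedure by calibrating to $e$-values
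and invoking the $e$-BH theorem of \citet{wr}. Our proof of that guarantee is
the integration argument of \citet[][Lemma 3.2(iii)]{br}, applied to the count
of false rejections instead of a single $p$-value. That such bounds involve the
null distributions only through their sum is already visible in
\citet[][Proposition 1]{dohler}.

Section \ref{sec:setup} fixes notation and lists the results. Section
\ref{sec:finite} contains the finite sample arguments, including the area
inequality. Section \ref{sec:asymptotic} proves the main theorem. A general
counterexample and the proof of an extension are in the Supplementary Material.

\section{Setup and Overview of Results}\label{sec:setup}

Fix $q\in(0,1)$. Unless stated otherwise, $p$-values lie in $[0,1]$. Write
$a\vee b=\max\{a,b\}$, $a_+=a\vee 0$ and $a_+^2=(a_+)^2$. A procedure that
rejects the set $\mathcal{R}$ has false discovery proportion (FDP)
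$\#(\mathcal{R}\cap\mathcal{H}_0)/(\#\mathcal{R}\vee 1)$, and its FDR is the
mean of this ratio. For a cutoff $t\ge 0$, put
\begin{gather*}
  V(t)=\#\{i\in\mathcal{H}_0:p_i\le t\},\qquad R(t)=\#\{i:p_i\le t\},\\
  \FDP(t)=\frac{V(t)}{R(t)\vee 1},\qquad
  \widehat{\FDR}(t)=\frac{mt}{R(t)\vee 1}.
\end{gather*}
Since $V\le m$, condition (\ref{eq:average}) says that $EV(t)\le mt$ for all
$t\ge 0$. The BH procedure rejects the hypotheses with $p_i\le T$, where
\begin{align}\label{eq:bh}
  T=\max\{t\in[0,1]:\widehat{\FDR}(t)\le q\}.
\end{align}
The maximum exists because $R$ is nondecreasing and right continuous, and
$T\ge q/m$. For a probability measure $\nu$ on $(0,\infty)$, the procedure of
\citet{br} uses the cutoff
\begin{align}\label{eq:br}
  T_\nu=\max\{t\in[0,1]:mt\le q\beta(R(t))\},
  \qquad \beta(r)=\int_{(0,r]}x\,d\nu(x).
\end{align}
Taking $\nu(\{k\})$ proportional to $1/k$ for $k=1,\ldots,m$ gives the procedure
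of \citet{by}.

Our results correspond to Armstrong's as follows.
\begin{itemize}
\item[(i)] Theorems \ref{thm:br} and \ref{thm:transfer} are his finite sample
  guarantees (Corollary 3.1 and Theorem 3.1). Their proofs streamline known
  arguments.
\item[(ii)] Theorem \ref{thm:main} is his asymptotic theorem, with one
  hypothesis corrected and several removed. Its proof uses only Lemma
  \ref{lem:triangle}, and the two can be read on their own.
\item[(iii)] Proposition \ref{prop:sharp} shows that the correction is
  necessary and gives up no true case.
\item[(iv)] Theorem \ref{thm:sparse} extends the conclusion to a vanishing
  fraction of rejections.
\end{itemize}
No result from the multiple testing literature is used in any proof.

\section{Finite Sample Results}\label{sec:finite}

Because $V$ is nondecreasing, its value at a random cutoff can be bounded by an
integral over fixed cutoffs. Section \ref{sec:control} does this with a
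rectangle, and Section \ref{sec:fixed} with a triangle.

\subsection{FDR Control under Arbitrary Dependence}\label{sec:control}

The guarantee for step-up procedures needs no randomization, oracle procedure or
$e$-values.

\begin{theorem}\label{thm:br}
  Under (\ref{eq:average}), $E\FDP(T_\nu)\le q$ for every probability measure
  $\nu$ on $(0,\infty)$.
\end{theorem}
\begin{proof}
  Let $r=R(T_\nu)$. If $r\ge 1$ and $0<u\le 1/r$, then
  $T_\nu\le q\beta(1/u)/m$. So a rectangle of width $1/r$ and height $V(T_\nu)$
  lies under the graph of $u\mapsto V(q\beta(1/u)/m)$. Its area is
  $\FDP(T_\nu)$. If $r=0$, the FDP is zero. By Tonelli's theorem,
  \begin{align*}
    E\FDP(T_\nu)\le\int_0^\infty EV\Big(\frac{q\beta(1/u)}{m}\Big)\,du
    \le q\int_0^\infty\beta(1/u)\,du
    =q\int\!\!\int_0^{1/x}x\,du\,d\nu(x)=q. &\qedhere
  \end{align*}
\end{proof}

Armstrong deduces Theorem \ref{thm:br} from a general transfer principle. We do
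not need that principle, but include it for completeness. The proof is his, with
a cyclic shift in place of a general permutation. Call a procedure $\mathcal{R}$
symmetric if relabeling the $p$-values relabels its rejections in the same way.
Let $m_0=\#\mathcal{H}_0$. As the original proof also requires, the inputs
$\tilde p_i$ below may exceed one.

\begin{theorem}\label{thm:transfer}
  Let $\mathcal{R}$ be symmetric. Suppose that $\mathcal{R}((m_0/m)\tilde p)$
  has FDR at most $q$ for every nonnegative random vector $\tilde p$ satisfying
  (\ref{eq:classical}). Then $\mathcal{R}(p)$ has FDR at most $q$ for every $p$
  satisfying (\ref{eq:average}).
\end{theorem}
\begin{proof}
  We may assume $m_0\ge 1$. Form $p'$ by shifting the null coordinates of $p$
  cyclically by an independent uniform element of $\{0,\ldots,m_0-1\}$. By
  symmetry, $\mathcal{R}(p')$ and $\mathcal{R}(p)$ have the same FDP. The
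  hypothesis applies to $\tilde p=(m/m_0)p'$, because
  $P(\tilde p_i\le t)=EV(m_0t/m)/m_0\le t$ for each $i\in\mathcal{H}_0$.
\end{proof}

\subsection{An Area Bound for the FDP of a Rejection Region}\label{sec:fixed}

The next inequality holds for every realization of the $p$-values, so it may be
used at a cutoff chosen from the data.

\begin{lemma}\label{lem:triangle}
  For every $t\in(0,1]$,
  \begin{align*}
    \big(\FDP(t)-\widehat{\FDR}(t)\big)_+^2
    \le 2\int_t^1\frac{(V(s)/m-s)_+}{s^2}\,ds.
  \end{align*}
\end{lemma}
\begin{proof}
  Put $v=V(t)/m$ and $\rho=R(t)/m$. The left side is zero unless
  $t<v\le\rho\le 1$. In that case every $s\in[t,v]$ has $V(s)/m\ge v$ and
  $s\le\rho$, so the right side is at least
  $2\rho^{-2}\int_t^v(v-s)\,ds=(v-t)^2/\rho^2$, which is the left side.
\end{proof}

\section{Asymptotic Results}\label{sec:asymptotic}

Now let $m\to\infty$, with $\mathcal{H}_0$ and the law of the $p$-values
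depending on $m$. Armstrong expresses average validity and weak dependence
through the condition
\begin{align}\label{eq:weak}
  (V(t)/m-t)_+\stackrel{p}{\to}0\qquad\text{for each }t\in[0,1].
\end{align}
He also assumes that there are continuous functions $G$ and $F$ with
\begin{align}\label{eq:limits}
  V(t)/m\stackrel{p}{\to}G(t)\le t,\qquad R(t)/m\stackrel{p}{\to}F(t)
  \qquad\text{for each }t\in[0,1].
\end{align}
We need only (\ref{eq:weak}) and a condition on $R$ at one point.

\begin{theorem}\label{thm:main}
  Suppose that (\ref{eq:weak}) holds and that $P(\widehat{\FDR}(t^*)\le q)\to 1$
  for some $t^*\in(0,1]$. Then $E(\FDP(T)-q)_+^2\to 0$. In particular,
  \begin{align}\label{eq:conclusion}
    \FDP(T)\le q+o_P(1)\qquad\text{and}\qquad E\FDP(T)\le q+o(1).
  \end{align}
\end{theorem}
\begin{proof}
  Apply Lemma \ref{lem:triangle} at $T$, where $\widehat{\FDR}(T)\le q$. Since
  $\FDP(T)\le 1$, taking expectations gives, for any fixed $t\in(0,1]$,
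  \begin{align}\label{eq:key}
    E(\FDP(T)-q)_+^2\le P(T<t)+2\int_t^1\frac{E(V(s)/m-s)_+}{s^2}\,ds.
  \end{align}
  Take $t=t^*$. The first term is at most $P(\widehat{\FDR}(t^*)>q)$, which
  tends to zero. For each $s$, the variable $(V(s)/m-s)_+$ lies in $[0,1]$, so
  its mean tends to zero by (\ref{eq:weak}). The integral therefore tends to
  zero by dominated convergence. Convergence in mean square implies convergence
  in probability and in mean, which gives (\ref{eq:conclusion}).
\end{proof}

Under (\ref{eq:limits}), the condition on $t^*$ holds whenever
\begin{align}\label{eq:power}
  F(t^*)>0\quad\text{and}\quad t^*/F(t^*)<q\qquad\text{for some }t^*\in(0,1].
\end{align}
Armstrong's Theorem 4.2 asserts (\ref{eq:conclusion}) under (\ref{eq:weak}),
(\ref{eq:limits}) and a version of (\ref{eq:power}) with $G(t^*)/F(t^*)$ in
place of $t^*/F(t^*)$. This appears to be a slip. His proof uses the ratio only
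as the probability limit of $\widehat{\FDR}(t^*)$, and that limit is
$t^*/F(t^*)$. Thus (\ref{eq:power}) is the hypothesis under which his argument
is valid.

The statement as printed is false. Take $\mathcal{H}_0=\{1\}$, $p_1=0$ and
$p_i=i/m$ for $i\ge 2$. Then (\ref{eq:weak}) and (\ref{eq:limits}) hold with
$G=0$ and $F(t)=t$, so $G(t^*)/F(t^*)=0$ for every $t^*>0$. Yet BH rejects the
first hypothesis and no other, and its FDP is one for every $m$. The same
failure is possible for any limits that violate (\ref{eq:power}).

\begin{proposition}\label{prop:sharp}
  Let $G$ and $F$ be continuous functions that occur as the limits in
  (\ref{eq:limits}) for some array of $p$-values, and suppose that
  (\ref{eq:power}) fails. Then there is an array satisfying (\ref{eq:weak}) and
  (\ref{eq:limits}), with the same $G$ and $F$, for which $\FDP(T)=1$ for all
  $m\ge 2$. There is also an array with these limits that has independent
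  $p$-values, satisfies (\ref{eq:average}), and has $P(\FDP(T)=1)=q$ for all
  $m\ge 2$.
\end{proposition}

The construction is in the Supplementary Material. Together with Theorem
\ref{thm:main}, it shows that a pair of limits $(G,F)$ guarantees
(\ref{eq:conclusion}) if and only if (\ref{eq:power}) holds. Theorem
\ref{thm:main} therefore covers every pair for which the printed statement is
true.

Condition (\ref{eq:power}) makes BH reject a positive fraction of the
hypotheses. But (\ref{eq:key}) is a finite sample inequality, so $t$ may shrink
with $m$. With a quantitative form of weak dependence, it is then enough that
the number of rejections diverges. FDR bounds that rely on a growing number of
rejections appear in other settings in \citet{lb} and \citet{is}.

\begin{theorem}\label{thm:sparse}
  Suppose that (\ref{eq:average}) holds and that $\Var V(t)\le Cmt$ for all
  $t\in[0,1]$. Then, for $k=1,\ldots,m$,
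  \begin{align*}
    E(\FDP(T)-q)_+^2\le P(R(T)<k)+2\sqrt{\frac{C}{qk}}.
  \end{align*}
  In particular, (\ref{eq:conclusion}) holds if $C$ does not depend on $m$ and
  $R(T)\stackrel{p}{\to}\infty$.
\end{theorem}

The calculation is in the Supplementary Material. Given (\ref{eq:average}), the
variance bound holds with $C=1$ when the null $p$-values are pairwise
independent, since then $\Var V(t)\le EV(t)$. The non-null $p$-values may depend
on the null ones in any way.

\begin{thebibliography}{99}

\bibitem[Armstrong(2022)]{armstrong}
Armstrong, T.~B. (2022): ``False Discovery Rate Adjustments for Average
Significance Level Controlling Tests,'' arXiv:2209.13686, revised 2026.

\bibitem[Barber and Samworth(2025)]{bs}
Barber, R.~F. and R.~J. Samworth (2025): ``False discovery rate control with
compound p-values,'' arXiv:2507.21465.

\bibitem[Benjamini and Hochberg(1995)]{bh}
Benjamini, Y. and Y. Hochberg (1995): ``Controlling the False Discovery Rate: A
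Practical and Powerful Approach to Multiple Testing,'' \emph{Journal of the
Royal Statistical Society, Series B}, 57, 289--300.

\bibitem[Benjamini and Yekutieli(2001)]{by}
Benjamini, Y. and D. Yekutieli (2001): ``The Control of the False Discovery Rate
in Multiple Testing under Dependency,'' \emph{The Annals of Statistics}, 29,
1165--1188.

\bibitem[Blanchard and Roquain(2008)]{br}
Blanchard, G. and E. Roquain (2008): ``Two simple sufficient conditions for FDR
control,'' \emph{Electronic Journal of Statistics}, 2, 963--992.

\bibitem[D\"ohler(2016)]{dohler}
D\"ohler, S. (2016): ``A discrete modification of the Benjamini--Yekutieli
procedure,'' arXiv:1612.04838.

\bibitem[Genovese and Wasserman(2004)]{gw}
Genovese, C. and L. Wasserman (2004): ``A Stochastic Process Approach to False
Discovery Control,'' \emph{The Annals of Statistics}, 32, 1035--1061.

\bibitem[Ignatiadis and Sen(2025)]{is}
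Ignatiadis, N. and B. Sen (2025): ``Empirical partially Bayes multiple testing
and compound $\chi^2$ decisions,'' \emph{The Annals of Statistics}, 53, 1--36.

\bibitem[Ignatiadis et~al.(2024)]{iwr}
Ignatiadis, N., R. Wang, and A. Ramdas (2024): ``Asymptotic and compound
e-values: multiple testing and empirical Bayes,'' arXiv:2409.19812.

\bibitem[Li and Barber(2019)]{lb}
Li, A. and R.~F. Barber (2019): ``Multiple testing with the structure-adaptive
Benjamini--Hochberg algorithm,'' \emph{Journal of the Royal Statistical Society,
Series B}, 81, 45--74.

\bibitem[Ross(2011)]{ross}
Ross, N. (2011): ``Fundamentals of Stein's method,'' \emph{Probability Surveys},
8, 210--293.

\bibitem[Storey et~al.(2004)]{sts}
Storey, J.~D., J.~E. Taylor, and D. Siegmund (2004): ``Strong control,
conservative point estimation and simultaneous conservative consistency of false
discovery rates: a unified approach,'' \emph{Journal of the Royal Statistical
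Society, Series B}, 66, 187--205.

\bibitem[Wang and Ramdas(2022)]{wr}
Wang, R. and A. Ramdas (2022): ``False Discovery Rate Control with E-values,''
\emph{Journal of the Royal Statistical Society, Series B}, 84, 822--852.

\end{thebibliography}

\appendix

\section{Supplementary Material}

Here we prove Proposition \ref{prop:sharp} and Theorem \ref{thm:sparse}. Neither
is used in the proof of Theorem \ref{thm:main}.

\subsection{Proof of Proposition \ref{prop:sharp}}

The functions $G$ and $F-G$ are limits of normalized counts, so they are
nonnegative and nondecreasing, and $F(1)=1$. Since (\ref{eq:power}) fails,
$qF(t)\le t$ on $(0,1]$. Continuity then gives $F(0)=G(0)=0$.

For $m\ge 2$, choose $0=x_0<x_1<\cdots<x_m\le 1$ with $F(x_i)=i/m$, and let
$n_i=\lfloor mG(x_i)\rfloor$. Increments of $G$ are at most those of $F$, so
$n_i-n_{i-1}\in\{0,1\}$. Let $p_1$ be any random variable with values in
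$[0,1/m]$, and set
\begin{align*}
  \mathcal{H}_0=\{1\}\cup\{i:n_i>n_{i-1}\},\qquad
  p_i=\min\{x_i+1/m,\,1\}\quad(2\le i\le m).
\end{align*}

We first check the limits. For $t\in[1/m,1)$, put $u=t-1/m$ and let $k$ be the
largest index with $x_k\le u$. The indices with $p_i\le t$ are
$1,\ldots,k\vee 1$. Hence
\begin{gather*}
  k\le R(t)\le k+1,\qquad n_k\le V(t)\le n_k+1,\\
  0\le G(u)-G(x_k)\le F(u)-F(x_k)\le 1/m.
\end{gather*}
It follows that $|R(t)/m-F(u)|\le 1/m$ and $|V(t)/m-G(u)|\le 2/m$. By
continuity, (\ref{eq:limits}) holds for $t\in(0,1)$. It holds at $t=0$ because
$R(0)\le 1$. It holds at $t=1$ because $R(1)=m$, $n_m\le V(1)\le n_m+1$ and
$G(x_m)=G(1)$. Since $G(t)\le t$, (\ref{eq:weak}) holds as well.

Next we identify the rejections. For $i\ge 2$ we have $p_i>qi/m$, because
$x_i\ge qF(x_i)=qi/m$ and $q<1$. If BH rejected $r\ge 2$ hypotheses, one of them
would have index $i\ge r$, giving the contradiction $p_i\le T\le qr/m\le qi/m$.
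So $R(T)\le 1$, and hence $T=q/m$. Thus $\FDP(T)$ is one if $p_1\le q/m$ and
zero otherwise.

Taking $p_1=0$ proves the first claim. For the second, take $p_1$ uniform on
$[0,1/m]$, so that $P(\FDP(T)=1)=q$. The $p$-values are independent, since all
but one are constant. Finally, (\ref{eq:average}) holds: $EV(t)=mt$ for $t<1/m$,
$V(t)\le 1+mG(t-1/m)\le mt$ for $1/m\le t<1$, and $V(1)\le m$. \qed

\subsection{Proof of Theorem \ref{thm:sparse}}

Suppose that $R(T)\ge k$, and put $t'=qR(T)/m$. Then $T\le t'\le 1$, so
$R(t')\ge R(T)$ and $\widehat{\FDR}(t')\le q$. By maximality, $T=t'\ge qk/m$.
This shows that $P(T<qk/m)\le P(R(T)<k)$.

Since $EV(s)\le ms$, we also have
\begin{align*}
  E(V(s)/m-s)_+\le\frac{E(V(s)-EV(s))_+}{m}
  =\frac{E|V(s)-EV(s)|}{2m}\le\frac12\sqrt{\frac{Cs}{m}}.
\end{align*}
Inequality (\ref{eq:key}) was derived without any distributional assumption. At
$t=qk/m$, its second term is therefore at most
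\begin{align*}
  \sqrt{\frac{C}{m}}\int_{qk/m}^\infty s^{-3/2}\,ds=2\sqrt{\frac{C}{qk}}.
\end{align*}
This proves the bound. The last claim follows by letting $m\to\infty$ and then
$k\to\infty$. \qed

\end{document}
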